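# Two Short Reductions for the Incompleteness of Qualitative Simulation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yılmaz and Say showed that no qualitative simulator is both sound and complete, even for several small subsets of the QSIM vocabulary. We obtain all of their incompleteness theorems from two short encodings of a counter machine. As in their work, variables are continuously differentiable and infinite values are unreachable. The first encoding uses region transitions and only the addition and constancy constraints. Its variables all start at zero, stay nonnegative, and never jump. Like the original proofs for derivative-free vocabularies, it assumes that transition triggers are also tested in limit states at infinite time. The second encoding does not need this assumption. It uses one operating region and the addition, constancy, derivative, and multiplication constraints, and it replaces the appeal to Hilbert's Tenth Problem with the fact that an interval is connected.

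## 1. Introduction

Yılmaz and Say (2006) proved that sound and complete qualitative simulation remains impossible under severe restrictions of the QSIM vocabulary (Kuipers, 1994). With operating region transitions, the *add* and *constant* constraints already cause the problem. In a single region, *add*, *constant*, *derivative*, and *mult* do. They established the first result and its variants through a series of register machine simulations, and the second through the unsolvability of Hilbert's Tenth Problem.

This paper gives a simpler proof, under the same semantic conventions, which are listed in Subsection 2.1. The only outside result we use is the undecidability of the halting problem for counter machines. One model meets all the restrictions considered for multiple regions at once. A second model, made of six kinds of equations, settles the single-region case without any number theory.

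## 2. Background

Subsection 2.1 fixes the semantics. Subsection 2.2 recalls the theorems to be proved and the sources of the ideas we use. Subsection 2.3 identifies the decision problem that a sound and complete simulator would solve.

### 2.1 Qualitative Models and Their Solutions

A QSIM *variable* is a real function of time, which we start at $t=0$. Its *quantity space* is an ordered list of symbolic *landmarks*, including 0. Its *qualitative value* consists of a magnitude (a landmark, or the interval between adjacent landmarks) and a direction (*inc*, *std*, or *dec*, according to the sign of the derivative). A *state* lists the qualitative values of all variables, and a *behavior* is a sequence of time-point and interval states.

We use four constraint types: *add* ($X+Y=Z$), *mult* ($XY=Z$), *derivative* ($X'=Y$), and *constant* ($X'=0$, possibly at a specified landmark). A model has one or more *operating regions*, each with its own constraints. A transition between regions occurs when its *trigger*, a Boolean condition on qualitative values, holds. The transition specifies which values are *inherited*.

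An *input* is a model together with an initial region and state. A *solution* is a choice of landmark values and functions that starts in this state, obeys the constraints and transitions, and respects the following conventions.

- **(C1)** Variables are continuously differentiable within a region, and a bounded time interval contains finitely many qualitative changes. A landmark denotes the same number throughout, and an inherited magnitude keeps its numerical value.
- **(C2)** The values $\pm\infty$ are unreachable: no state contains them. A solution may stop at a finite time only if no trigger holds and some variable is at an end of its quantity space, pointing outward. A trajectory that runs into a contradiction is not a solution.

Theorem 1 uses one more convention.

- **(C3)** A behavior that stays forever in one interval state is closed by a time-point state for $t=\infty$, in which every finite variable is *std*. Triggers are tested in this state as in any other.

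These are the conventions under which Yılmaz and Say argue. The last is tacit in their proofs for derivative-free vocabularies: without it, their clock variable could creep toward a limit in the first region forever, giving a solution whatever the simulated program does.

### 2.2 Earlier Work on Incompleteness

A simulator is *sound* if its output includes the behavior of every solution, and *complete* if it includes nothing else. Kuipers (1986) showed that QSIM is sound but incomplete. Say and Akın (2003) showed that no algorithm for the full vocabulary has both properties, and Taşdemir and Say (2007) later proved an analogue of Gödel's theorem for sound simulators.

Table 1 lists the restrictions under which Yılmaz and Say (2006) proved impossibility. We know of no simpler earlier proofs of these statements than theirs.

| THEIR THEOREM | CONSTRAINTS | FURTHER RESTRICTIONS | PROVED HERE BY |
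|---|---|---|---|
| 2 | *add, constant, mult, derivative* | exact initial values | Theorem 3 |
| 3 | *add, constant, mult* | exact initial values | Theorem 1 |
| 4 | *add, constant, mult* | exact initial values, no negative values | Theorem 1 |
| 5 | *add, constant* | none | Theorem 1 |
| 6 | *add, constant, derivative* | continuous transitions | Corollary 2 |
| 8 | *add, constant, mult, derivative* | one region | Theorem 3 |

Table 1: The Incompleteness Theorems of Yılmaz and Say

Our first model keeps three of their ideas: regions stand for instructions, unwanted behaviors are sent to a contradictory region, and a register and its copy take turns moving with a clock. (Two-phase copying of this kind also appears in Branicky, 1995.) We choose a machine whose every update can be made by that one mechanism, and we replace their oscillator with a single increasing variable.

Our second model uses the standard view of a counter machine as a Petri net with zero tests (Agerwala, 1974) and the flow equation of continuous Petri nets (Alla & David, 1998). It also uses Rabinowitsch's device of writing $X\neq0$ as $XW=1$. Other continuous simulations of machines use a minimum operator (Recalde, Haddad, & Silva, 2010), or polynomial differential equations with error estimates (see, for example, Korda, 2026). Because QSIM allows implicit equations, we need neither.

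### 2.3 What a Sound and Complete Simulator Must Decide

We adopt the specification of Yılmaz and Say (2006, Section 2.3). Given an input with no solution, a sound and complete simulator reports inconsistency in finite time. Given any other input, it prints the possibly infinite tree of behaviors, beginning with the root. Waiting for one of these two responses decides whether the input has a solution. To rule out such a simulator for a vocabulary, it therefore suffices to show that the existence of a solution is undecidable for inputs in that vocabulary.

## 3. Short Proofs of the Incompleteness Results

Each of the next two subsections converts a counter machine $M$, effectively, into an input that has a solution if and only if $M$ runs forever. Subsection 3.1 uses region transitions, and Subsection 3.2 does without them.

### 3.1 Addition and Constancy Constraints

#### 3.1.1 COUNTER MACHINES

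A *counter machine* has counters $x_1,\dots,x_n$, initially zero, and a finite directed graph with a start node $s$ and a halt node $h\ne s$. No edge leaves $h$. Every other node has either one outgoing edge, labeled *plus*$(j)$, or two, labeled *minus*$(j)$ and *zero*$(j)$ for the same $j$.

- A *plus*$(j)$ edge is always enabled, and adds 1 to $x_j$.
- A *minus*$(j)$ edge is enabled when $x_j>0$, and subtracts 1 from $x_j$.
- A *zero*$(j)$ edge is enabled when $x_j=0$, and changes no counter.

Starting at $s$, the machine repeatedly takes the unique enabled edge out of its current node. It is undecidable whether a given machine reaches $h$ (Minsky, 1967).

We may assume that no edge joins a node to itself: make two copies of each node other than $h$, and let the edges cross between the copies.

#### 3.1.2 A SIMULATOR FOR ADDITION AND CONSTANCY WOULD DECIDE HALTING

**Theorem 1:** Under (C1)–(C3), there is no sound and complete simulator even for inputs that meet all of the following restrictions: only *add* and *constant* constraints occur, every variable starts at 0, no variable is ever negative, and every transition inherits all magnitudes and directions.

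**Proof:** Given $M$, take a clock $U$ with quantity space $[0,u]$, where $u$ is a positive landmark. Take also a variable $T$, and variables $X_j,B_j$ for each counter, all with quantity space $[0,\infty)$.

Each edge $e$ has two regions, $Up_e$ and $Down_e$, described in Table 2. One more region, $Trap$, contains the constraint $T=0$.

| LABEL OF $e$ | CONSTRAINT IN BOTH REGIONS | MOVES IN $Up_e$ | MOVES IN $Down_e$ |
|---|---|---|---|
| *plus*$(j)$ | $B_j+U=X_j$ | $X_j$ | $B_j$ |
| *minus*$(j)$ | $X_j+U=B_j$ | $X_j$ | $B_j$ |
| *zero*$(j)$ | none | none | none |

Table 2: The Regions of an Edge (Every $X_i$ and $B_i$ Not Listed as Moving Is Declared Constant)

Say that a *fault* occurs when $T$ is *std*, or $U$ is one of $\langle(0,u),std\rangle$, $\langle u,inc\rangle$, $\langle0,dec\rangle$. The transitions, all of which inherit everything, are given in Table 3. In its last row, the enabled edge is found by testing whether the relevant $X_j$ is $\langle0,std\rangle$.

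| FROM | TRIGGER | TO |
|---|---|---|
| $Up_e$ or $Down_e$ | a fault | $Trap$ |
| $Up_e$ | no fault, $U=\langle u,std\rangle$ | $Down_e$ |
| $Down_e$ | no fault, $U=\langle0,std\rangle$ | $Trap$ if $e$ ends at $h$; otherwise $Up_f$, where $f$ is the edge enabled at the end node of $e$ |

Table 3: The Transitions

Simulation starts in the $Up$ region of the first edge that $M$ takes, with $T=\langle0,inc\rangle$ and every other variable at $\langle0,std\rangle$.

*Suppose there is a solution.* Since $T$ increases until the first fault, it would be positive on entry to $Trap$, which is a contradiction. So the solution never enters $Trap$ and has no fault. Nor can it stay forever in one interval state, since at $t=\infty$ the variable $T$ would be either infinite, violating (C2), or *std*, which is a fault by (C3).

Assume that the solution enters $Up_e$ with $U=0$ and $X=B=ux$, where $M$ takes $e$ with counter vector $x$ and obtains the vector $y$. This holds at the start. In both regions of $e$, the moving variable of Table 2, if any, is an affine function of $U$ that runs between the nonnegative numbers $ux_j$ and $uy_j$. It can point out of its quantity space only when $U$ does, and that would be a fault. Hence the solution cannot stop in these regions.

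Now $U$ cannot rest at 0 forever, rise forever, or become steady strictly between 0 and $u$. It therefore reaches $\langle u,std\rangle$ in finite time, and Table 2 then gives $X=uy$. For the same reasons, $U$ returns to $\langle0,std\rangle$ in $Down_e$, and then $B=X=uy$. By induction, the solution follows the run of $M$. As it avoids $Trap$, the machine never halts.

*Conversely, suppose $M$ runs forever.* Put $T=t$ and $U=\frac u2(1-\cos t)$. Follow the run of $M$, spending time $\pi$ in each region and computing $X$ and $B$ from Table 2. As above, all values are nonnegative, and $X=B$ whenever $U=0$, so the constraint of the next edge holds on entry. At each transition $U'=0$, so the derivatives of $X$ and $B$ vanish on both sides and all directions are inherited correctly. No fault occurs, and the behavior has infinitely many states, so it has no closing state at $t=\infty$. This is a solution. □

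All initial values in this model are known exactly. If *mult* is available, even the landmark $u$ can be fixed at 1. Add a constant $K$ at a positive landmark $k$, the constraint $KK=K$, and the constraint $G+U=K$ with corresponding values $0+u=k$.

**Corollary 2:** Under (C1) and (C2) alone, there is no sound and complete simulator for inputs that use only *add*, *constant*, and *derivative* constraints, and whose transitions inherit all magnitudes and directions.

**Proof:** Add the equation $U''+U=H$ to each $Up$ and $Down$ region, where $H$ is a positive constant. The new variables $U'$ and $U''$ range over all reals, and start at $\langle0,inc\rangle$ and $\langle(0,\infty),std\rangle$. Then $U=H(1-\cos t)$, so no interval state lasts forever, which was the only use of (C3). The solution exhibited above satisfies the new equation with $H=u/2$. □

### 3.2 A Single Operating Region

Without transitions, the equations must select the instructions. We give each edge a flow variable, require the flows to add up to a periodic pulse, and forbid two of them to be nonzero together. Each pulse must then pass entirely through one edge.

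#### 3.2.1 COUNTER MACHINES IN VECTOR FORM

Give the counter vector one more coordinate for each node, equal to 1 at the current node and 0 elsewhere. From now on, $j$ ranges over both counters and nodes. The initial configuration $x^0$ is 1 at $s$ and 0 everywhere else.

Taking an edge $e$ from $p$ to $q$ adds a fixed vector $\delta_e$. Its entries are $-1$ at $p$, $+1$ at $q$, $\pm1$ at the counter that $e$ changes (if any), and 0 elsewhere. In configuration $x$,

$$M\text{ takes }e\quad\Longleftrightarrow\quad x+\delta_e\ge0,\ \text{ and }x_j=0\text{ if }e\text{ is labeled }\mathit{zero}(j).\tag{$*$}$$

Indeed, the inequality says exactly that $p$ is the current node and that $e$ does not decrease an empty counter.

#### 3.2.2 A SIMULATOR FOR ONE REGION WOULD DECIDE HALTING

**Theorem 3:** Under (C1) and (C2), there is no sound and complete simulator even for inputs that have one operating region, use only *add*, *constant*, *derivative*, and *mult* constraints, and determine the initial value of every variable exactly.

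**Proof:** Given $M$, take a clock $U$, a flow $A_e$ for each edge, and variables $X_j,W_j$ for each coordinate. Put $c_s=7$, and $c_j=1$ for $j\ne s$. Since $1<2\pi<7<4\pi$, every integer $m$ satisfies

$$2\pi(m-x^0_j)+c_j>0\quad\Longleftrightarrow\quad m\ge0.\tag{$**$}$$

The model consists of the equations in Table 4, with $U$, $U'$, and all $A_e$ and $X_j$ initially zero.

| | EQUATION | PURPOSE |
|---|---|---|
| (1) | $U''+U=1$ | produces the pulses |
| (2) | $\sum_eA_e=U$ | some edge carries each pulse |
| (3) | $A_eA_f=0$ for $e\ne f$ | only one edge does |
| (4) | $X'=\sum_eA_e\delta_e$ | that edge updates the configuration |
| (5) | $A_eX_j=0$ if $e$ is labeled *zero*$(j)$ | zero tests are respected |
| (6) | $(X_j+c_j)W_j=1$ for all $j$ | configurations stay nonnegative |

Table 4: The Single-Region Model

To write this in QSIM, introduce a variable for each subexpression. The number 0 is a constant at the landmark 0, and the number 1 is a positive constant $K$ with $KK=K$. All quantity spaces are $(-\infty,0,\infty)$, so by (C2) a solution must exist for all $t\ge0$. The equations determine all remaining initial values as rational numbers, whose signs give the initial magnitudes. The initial direction is *inc* for $U'$ and *std* for every other variable.

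*Suppose there is a solution.* By (1), $U=1-\cos t$. This function is positive on each interval $I_k=(2\pi k,\,2\pi(k+1))$, and its integral over $I_k$ is $2\pi$. The open sets $\{t\in I_k:A_e(t)\ne0\}$ cover $I_k$ by (2), and are disjoint by (3). Since $I_k$ is connected, there is one edge $e_k$ such that, on $I_k$, we have $A_{e_k}=U$ and all other flows vanish.

Define $x^{k+1}=x^k+\delta_{e_k}$. Integrating (4) gives

$$X(2\pi k)=2\pi(x^k-x^0).\tag{7}$$

By (6), $X_j+c_j$ never vanishes. It starts positive, so it stays positive, and (7) and $(**)$ give $x^k\ge0$ for every $k$. If $e_k$ is labeled *zero*$(j)$, then $X_j=2\pi x^k_j$ throughout $I_k$, so (5) gives $x^k_j=0$. By $(*)$ and induction, $e_0,e_1,\dots$ is the run of $M$, which is therefore infinite.

*Conversely, suppose $M$ has an infinite run* $e_0,e_1,\dots$, with configurations $x^0,x^1,\dots$. Put $U=1-\cos t$. Let $A_e$ equal $U$ on those $I_k$ with $e_k=e$, and 0 elsewhere. These functions are continuously differentiable, because $U$ and $U'$ both vanish at the endpoints of each $I_k$. Equations (1)–(3) hold.

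Define $X$ by (4) and $X(0)=0$. Then (7) holds, and (5) follows from $(*)$. Each $X_j+c_j$ is monotone on $I_k$ and, by $(**)$, positive at both endpoints. Hence $W_j=1/(X_j+c_j)$ is continuously differentiable and satisfies (6).

On the closure of each $I_k$, every variable agrees with an analytic function, so it makes finitely many qualitative changes there. At $t=0$, the derivatives of $U$, $U''$, $A_e$, $X_j$, and $W_j$ vanish, as do those of polynomials in them, while $U'$ is increasing. We thus have a solution with the prescribed initial state. □

## 4. Conclusion

All the incompleteness theorems in Table 1 follow from two direct encodings of a counter machine. With region transitions, one increasing variable forces a clock to keep moving, and one addition constraint per step turns this movement into counting. Under (C3), this also shows that the *derivative* constraint can be dropped from the theorem on continuous transitions. In a single region, the equations $A_eA_f=0$ do the work of the transitions, so Hilbert's Tenth Problem is not needed.

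Our single-region solutions are infinite behaviors, and they are continuously differentiable but only piecewise analytic. The semantics of Yılmaz and Say permits both features. For the different setting in which all variables must be analytic, their Diophantine construction remains the relevant one.
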